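# Non-parametric estimation of the potential function of a pairwise interaction point process from its isolated points alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delete from a repulsive, finite-range pairwise interaction point process every point that has a neighbour within the interaction range. None of the remaining points took part in any interaction. We prove that in dimension $d\ge2$ they nevertheless determine the activity and the whole pair potential, at every activity. We construct kernel-type estimators from these points and bound their mean squared error without mixing assumptions. In the plane, for an $\alpha$-smooth interaction function with a hard core and $\alpha\ge 3/2$, the minimax rate in a window of area $n$ is exactly $n^{-\alpha/(2\alpha+7)}$.

**Keywords:** non-parametric estimation, pairwise interaction point process, isolated points, Matérn thinning, identifiability, minimax rate.

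## 1 Introduction

A pairwise interaction point process is specified by an activity $\beta$ and a pair potential $\gamma$, or equivalently by $\beta$ and the interaction function $\Phi=e^{-\gamma}$. When the range is finite, a group of points surrounded by empty space feels only its own interactions. Coeurjolly and Morsli [2] used this to estimate $\beta$ by counting isolated points. Morsli [12] estimated $\Phi(r)$ by counting isolated pairs at distance close to $r$. In both cases the counts are normalized by empty-space statistics of the complete pattern.

We ask whether the pairs are needed. Suppose that only the isolated points are recorded, as happens when objects too close to be resolved are discarded. No distance at which the potential acts is then ever observed. Can the potential still be recovered?

It can. The isolated points determine $(\beta,\Phi)$, with no smoothness assumption (Theorem 1). From a window of volume $n$, they give $\beta$ at rate $n^{-1/2}$ and a smooth $\Phi$ at a polynomial rate (Theorem 2). In the plane, with a hard core, our rate $n^{-\alpha/(2\alpha+7)}$ is optimal (Theorem 3). The bias and variance in [12] correspond to $n^{-\alpha/(2\alpha+1)}$, so losing the pairs costs as much as estimating a third derivative. The idea is that isolated points occasionally form a cage which leaves room for other points only in two tiny holes. The frequency of such a cage is proportional to the partition function of its holes.

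Earlier non-parametric estimators of the potential use the complete pattern (Diggle et al. [3], Morsli [12], Ba et al. [1]). Uniqueness and inversion theorems start from its correlation functions (Frommer et al. [4, 5]). The isolated points form the type I thinning of Matérn [10]. Moments of generalized Matérn thinnings are computed by Teichmann et al. [15], and Poisson approximations for thinned Gibbs processes are proved by Schuhmacher [14] and Last and Otto [9]. We know of no earlier result that recovers a potential from this thinning. The use of empty surroundings comes from [2, 12], and is also the starting point of [5]. That derivatives of void probabilities carry information on pairs is familiar from scaled particle theory (Reiss et al. [13]).

Section 2 fixes the notation and Section 3 gives examples. Section 4 constructs the estimators. Identifiability and rates are proved in Section 5, and the lower bound in Section 6.

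## 2 Basic notation and definitions

Let $d\ge2$, and take the interaction range, or a known upper bound for it, as the unit of length. We write $o$ for the origin and $B(x,\rho)$ for an open ball. Put $B(x)=B(x,1)$ and $B(\mathbf u)=\bigcup_{x\in\mathbf u}B(x)$. A set of points is *separated* if all its mutual distances exceed $1$.

Let $\beta>0$, and let $\Phi:[0,\infty)\to[0,1]$ be measurable and equal to $1$ on $(1,\infty)$. We consider any Gibbs point process $\mathbf X$ on $\mathbb R^d$, stationary or not, with Papangelou conditional intensity
$$\lambda(u,\mathbf x)=\beta\prod_{v\in\mathbf x}\Phi(|u-v|).$$
It satisfies the iterated Georgii–Nguyen–Zessin (GNZ) formula [11]
$$\mathbb E\sum^{\ne}_{\mathbf u\in\mathbf X^k}f(\mathbf u,\mathbf X\setminus\mathbf u)=\int\mathbb E\Big[f(\mathbf u,\mathbf X)\prod_i\lambda(u_i,\mathbf X)\Big]\prod_{i<j}\Phi(|u_i-u_j|)\,d\mathbf u .$$
The partition function of a bounded set $U$ is
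$$Z(U)=\sum_{k\ge0}\frac{\beta^k}{k!}\int_{U^k}\prod_{i<j}\Phi(|x_i-x_j|)\,d\mathbf x .$$

The process of isolated points is
$$\mathbf Y=\{u\in\mathbf X:\ \operatorname{dist}(u,\mathbf X\setminus u)>1\}.$$
**We observe only $\mathbf Y\cap W_n$**, where $W_n$ is the centred cube of volume $n$. By the GNZ formula, the product density of $\mathbf Y$ at a separated $k$-tuple $\mathbf u$ is
$$\beta^k\,\mathbb P(\mathbf X\cap B(\mathbf u)=\emptyset).\tag{1}$$
This also holds conditionally on the configuration outside a region containing $B(\mathbf u)$.

For $\alpha>0$, $L\ge1$ and $0\le h<1$, let $\mathcal P(\alpha,L,h)$ be the class of these processes for which
$$1/L\le\beta\le L,\qquad \Phi=0\text{ on }[0,h),\qquad \|\Phi\|_{C^\alpha[h,1]}\le L .$$
Here $C^\alpha$ is the Hölder space. The choice $h=0$ imposes no hard core. We estimate $\Phi$ at a fixed $r\in(h,1)$. Constants $c,C$ may depend on $d,r,\alpha,L,h$.

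## 3 Examples of interaction functions

1. The Strauss process, with $\Phi$ constant on $[0,1]$, belongs to $\mathcal P(\alpha,L,0)$ for every $\alpha$ and large $L$. So does the model $\Phi(s)=\sin^2(\pi s/2)$.
2. The hard-core Strauss process belongs to $\mathcal P(\alpha,L,h)$ with $h>0$. So does the Diggle–Gratton model $\Phi(s)=((s-h)_+/(1-h))^k$ with integer $k\ge1$.
3. Piecewise Strauss processes are covered by Theorem 1. The rates of Theorem 2 hold for them away from the jumps, since the proof uses smoothness only near $0$ and $r$.

## 4 Main results

Put $a=r/2$, $\varrho=\sqrt{1-a^2}$ and $p_\pm=\pm ae_1$. Let $z_1^0,\dots,z_d^0$ be the vertices of a regular simplex inscribed in
$$\Sigma=\{x:\ x_1=0,\ |x|=\varrho\}.$$
Set $y_\pm^0=\pm(1+a)e_1$ and $\mathbf y^0=(z^0_1,\dots,z^0_d,y^0_-,y^0_+)$. This tuple is separated, because $|z_i^0-z_j^0|^2>2\varrho^2>1$ and $|y_\pm^0-z_i^0|^2=2+r$. In the plane it is a rhombus.

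The unit vectors $z_i^0-p_+$ form a basis, and
$$y_+^0-p_+=-\frac1{da}\sum_i(z_i^0-p_+).\tag{2}$$
These $d+1$ unit vectors therefore span $\mathbb R^d$ positively. Hence $B(\mathbf y^0)$ contains a punctured neighbourhood of $p_+$, and likewise of $p_-$, but contains neither point.

**Lemma 1.** *There is a finite tuple $\mathbf c^0$ of points of $B(o,4)$, all at distance greater than $1$ from $p_\pm$, such that $\mathbf y^0\cup\mathbf c^0$ is separated and $B(\mathbf y^0\cup\mathbf c^0)\supset\overline B(o,3)\setminus\{p_-,p_+\}$.*

The proof is in Section 5.2.

**The holes.** Fix small balls $N_\pm$ around $p_\pm$ with $\operatorname{diam}(N_-\cup N_+)<1$. If $h>0$, require also $\operatorname{diam}N_\pm<h$. For $\mathbf y=(z_1,\dots,z_d,y_-,y_+)$ near $\mathbf y^0$, define
$$A_\pm=N_\pm\setminus B(\mathbf y),\qquad U=U(\mathbf y)=A_-\cup A_+ .$$
The spheres $\partial B(z_i)$ meet transversally at two points $P_\pm$ near $p_\pm$. Put
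$$\rho=|P_+-P_-|,\qquad\tau_\pm=|y_\pm-P_\pm|-1 .$$
We use local coordinates $(\tau_-,\tau_+,\rho,\eta)$ for $\mathbf y$. Here $\eta$ consists of the directions of $y_\pm-P_\pm$ and $d^2-1$ further coordinates of $(z_1,\dots,z_d)$.

Near $P_+$, the functions $u_i=|x-z_i|-1$ are coordinates for $x$. By (2) and Taylor's formula,
$$|x-y_+|-1=\tau_+-\sum_iu_iL_i(u,\mathbf y)$$
with smooth positive $L_i$. Pass to the coordinates $v_i=u_iL_i$, and do the same at $P_-$. With $\Delta=\{v_i\ge0,\ \sum v_i\le1\}$, we obtain
$$A_\pm=\Psi_\pm(\tau_\pm\Delta)\ \text{ if }\tau_\pm\ge0,\qquad A_\pm=\emptyset\ \text{ if }\tau_\pm<0.\tag{3}$$
The local diffeomorphism $\Psi_\pm$ is smooth in $\mathbf y$, does not depend on $\tau_\mp$, and sends $0$ to $P_\pm$.

Let $\mathcal O$ be a small coordinate box around $\mathbf y^0$, and $\mathcal O'$ a small neighbourhood of $\mathbf c^0$. By Lemma 1 and compactness, every $(\mathbf y,\mathbf c)\in\mathcal O\times\mathcal O'$ is separated and satisfies
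$$B(\mathbf y\cup\mathbf c)=V(\mathbf c)\setminus U(\mathbf y),\qquad\text{where }V(\mathbf c)=B(o,3)\cup B(\mathbf c).\tag{4}$$
Note that $V(\mathbf c)$ does not depend on $\mathbf y$.

**The estimators.** Consider the cubes $\Lambda_i=i+[-7,7]^d$, $i\in16\mathbb Z^d$, contained in $W_n$. Call $i$ *caged* if $\mathbf Y-i$ contains a tuple $(\mathbf y_i,\mathbf c_i)\in\mathcal O\times\mathcal O'$. This tuple is unique, because $\mathbf Y$ is separated. For a bounded weight $w$ on $\mathcal O$, set
$$S_n(w)=\sum_{i\text{ caged}}w(\mathbf y_i),\qquad R(w)=\int_{\mathcal O}w(\mathbf y)Z(U(\mathbf y))\,d\mathbf y .$$
Let $S_n^\circ$ be the number of caged $i$ for which $\mathbf Y-i$ has a point in $U(\mathbf y_i)$. Fix a bounded probability density $w_0$ on $\mathcal O\cap\{\tau_-<0,\tau_+<0\}$, so that $R(w_0)=1$. Define
$$\widehat R_n(w)=\frac{S_n(w)}{S_n(w_0)},\qquad\widehat\beta_n=\frac{S_n^\circ}{S_n(w_0)\int_{\mathcal O}|U|\,d\mathbf y},\qquad\widehat\Phi_n(r)=\frac{\widehat R_n(w)}{\widehat\beta_n^{\,2}} .$$
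A ratio with zero denominator is set to $0$. We truncate $\widehat\beta_n$ to $[1/L,L]$, and then $\widehat\Phi_n(r)$ to $[0,1]$.

The following proposition reduces the statistical problem to the choice of $w$.

**Proposition 1.** *Let $\beta\in[1/L,L]$ and let $\Phi$ be measurable. Then $\widehat R_n(w)\to R(w)$ in probability for each $w$. Moreover $\mathbb E(\widehat\beta_n-\beta)^2\le C/n$, and, with $C$ independent of $w$,*
$$\mathbb E\big(\widehat\Phi_n(r)-\Phi(r)\big)^2\le C\Big\{\big(R(w)-\beta^2\Phi(r)\big)^2+\frac{1+\|w\|_2^2}{n}\Big\}.\tag{5}$$

*Proof.* Let $\mathcal F$ be generated by $\mathbf X$ outside the cubes. The cubes are more than $1$ apart, so given $\mathcal F$ the terms of each sum are independent.

Consider the cube $i=o$. The set $U$ is at distance more than $1$ from the complement of $V$. The Gibbs specification therefore gives
$$\mathbb P(\mathbf X\cap(V\setminus U)=\emptyset\mid\mathcal F)=Z(U)\,\mathbb P(\mathbf X\cap V=\emptyset\mid\mathcal F).$$
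By (1) and (4), the corresponding term of $S_n(w)$ has conditional mean $\kappa_oR(w)$, where
$$\kappa_o=\beta^{\,d+2+\#\mathbf c^0}\int_{\mathcal O'}\mathbb P(\mathbf X\cap V(\mathbf c)=\emptyset\mid\mathcal F)\,d\mathbf c .$$
This void probability is at least $e^{-\beta|V|}$, so $c\le\kappa_o\le C$.

Since $\operatorname{diam}U<1$, the set $U$ contains at most one point of $\mathbf Y$, and $B(\mathbf y\cup\mathbf c\cup\{x\})=V$ for $x\in U$. By (1), the term of $S_n^\circ$ thus has conditional mean $\kappa_o\beta\int|U|\,d\mathbf y$.

Put $\kappa=\sum_i\kappa_i$, which lies in $[cn,Cn]$ for large $n$. The conditional means of $S_n(w)$, $S_n(w_0)$ and $S_n^\circ$ are $\kappa R(w)$, $\kappa$ and $\kappa\beta\int|U|$. Their conditional variances are at most $\kappa R(w^2)\le Cn\|w\|_2^2$, $Cn$ and $Cn$. The event $S_n(w_0)<\kappa/2$ has probability $O(1/n)$. Outside it,
$$|\widehat R_n(w)-R(w)|\le\frac2\kappa\Big(|S_n(w)-\kappa R(w)|+|R(w)|\,|S_n(w_0)-\kappa|\Big),$$
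and similarly for $\widehat\beta_n$. The assertions follow from $|R(w)|\le C\|w\|_2$ and the truncations. ∎

## 5 Consistency

### 5.1 Identifiability and mean squared error

**Theorem 1.** *Consider two processes as in Section 2, with parameters $(\beta,\Phi)$ and $(\beta',\Phi')$. Unless $\beta=\beta'$ and $\Phi=\Phi'$ almost everywhere, the laws of their isolated points are mutually singular.*

**Theorem 2.** *Let $0\le h<r<1$. There are deterministic weights $w=w_n$ such that, uniformly over $\mathcal P(\alpha,L,h)$,*
$$\mathbb E\big(\widehat\Phi_n(r)-\Phi(r)\big)^2\le\begin{cases}Cn^{-2\alpha/(2\alpha+4d+3)}&\text{if }h=0,\\ Cn^{-2\alpha/(2\alpha+2d+3)}&\text{if }h>0.\end{cases}$$

### 5.2 Proof of Lemma 1

Let $D=B(p_-)\cup B(p_+)$. To *saturate* a compact set, we add its points one at a time as new centres, each at distance at least $1$ from all current centres, until the open unit balls cover the set. This takes finitely many steps. Starting from $\mathbf y^0$, saturate in turn
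$$\Sigma,\qquad\partial D\cap\{|x_1|\ge\tfrac12\},\qquad\partial D,\qquad\overline B(o,3)\setminus D .$$

We show that the first three steps cover every $q\in D\setminus\{p_\pm\}$. Work in a plane containing $q$ and the first axis. By symmetry we may write
$$q=(x,v)=p_++s(\cos\theta,\sin\theta),\qquad x,v\ge0,\quad0<s<1 .$$
Let $m=(0,\varrho)\in\Sigma$. The closed disc whose boundary passes through $p_-$, $p_+$ and $m$ is
$$E=\{x^2+v^2-a^2\le\mu v\},\qquad\mu=(1-2a^2)/\varrho .$$

*Case 1: $q\in E$.* After the first step, $m\in B(c)$ for a centre $c\in\Sigma$. This ball meets the plane in a set $\{x^2+v^2-a^2<\mu'v\}$, and $\mu'>\mu$ because it contains $m$. So it contains $q$.

*Case 2: $\cos\theta\ge\frac12-a$.* After the second step, $p_++(\cos\theta,\sin\theta)$ lies in a ball $B(c)$, and necessarily $c_1>-\frac12$. At that stage every centre has $c_1=0$ or $|c_1|\ge\frac12$. Hence $c_1\ge0$ and $|c-p_+|=1$. By convexity, $q\in B(c)$.

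*Case 3: neither holds.* Let $q^*$ be the point where the ray from $o$ through $q$ meets $\partial D$.

First we show that $q^*\notin B(y_+^0)$. Otherwise $q$ lies below the segment from $o$ to $(a+\frac12,\frac{\sqrt3}2)$. It then lies in the triangle $o\,p_+q_0$, where $q_0=p_++s_0(\cos\theta_0,\sin\theta_0)$ is the point of that segment with $\cos\theta_0=\frac12-a$. From $\sin\theta_0\ge\frac{\sqrt3}2$ we get $(a+\frac12)s_0\le a+s_0(\frac12-a)$, that is, $s_0\le\frac12$. The condition $q_0\in E$ reads
$$s_0+a-2a^2\le(1-2a^2)\sqrt{\frac{3/4+a-a^2}{1-a^2}} .$$
For $a\ge\frac14$ it holds because the root is at least $1$. For $a<\frac14$ the left side is at most $\frac58$ and the right side exceeds $\frac78\cdot\frac{\sqrt3}2>\frac58$. So the triangle lies in $E$, which contradicts $q\notin E$.

Next we show that $|q||q^*|\ge a+a^2$. The ray leaves $B(p_-)$ at distance $(1-a^2)/|q^*|$ from $o$. If the inequality failed, we would therefore have $q\in kB(p_-)$ with $k=a/(1-a)<1$. This means
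$$x^2+v^2-a^2<2ka(a-x).$$
The point $q$ is outside the triangle $o\,p_+m\subset E$, so $a-x\le av/\varrho$. Since $2ka^2\le1-2a^2$, we would again get $q\in E$.

After the third step, $q^*\in B(c)$ for a centre $c\in\partial D$ other than $y^0_\pm$. Since $|c-y_\pm^0|\ge1$, we have $|c_1|\le a+\frac12$. Hence
$$|c|^2-1=2a|c_1|-a^2\le a+a^2 .$$
The line through $o$ and $q$ meets $B(c)$ in an interval $(t_1,t_2)$ containing $|q^*|$, with $t_1t_2=|c|^2-1$. Thus $t_1<(a+a^2)/|q^*|\le|q|<t_2$, and $q\in B(c)$.

*Strict separation.* Multiply all the added centres by $1+\epsilon$. Their mutual distances become greater than $1$. If an added centre $c$ was at distance exactly $1$ from $u\in\{p_\pm,z_i^0,y_\pm^0\}$, that distance increases, because
$$2c\cdot(c-u)=|c|^2+1-|u|^2>0 .$$
This is clear when $|u|<1$. When $u=y^0_\pm$, we have $|c_1|\ge a$ and $c\notin D$, so $|c|^2\ge1+a^2$ and the expression is at least $1-2a$. Finally, $B(\mathbf y^0)$ covers punctured neighbourhoods of $p_\pm$. By compactness the covering persists for small $\epsilon$. ∎

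### 5.3 Proof of Theorem 1

Fix an integer $q\ge2\alpha$; for Theorem 1, any $q\ge1$ will do. Choose a bounded function $M$ supported in $[0,1]$ with
$$\int M(u)u^j\,du=\mathbf 1\{j=d\},\qquad0\le j\le d+q .$$
Let $I$ be a compact interval around $r$ in the interior of the $\rho$-range of $\mathcal O$. Let $G(\rho,\eta)>0$ be the value of $|\Delta|^2|\det D\Psi_-(0)\det D\Psi_+(0)|$ at $\tau_\pm=0$, and normalize $d\eta$ to have mass one. For smooth $\varphi$ supported in $I$ and small $\delta>0$, define a weight by
$$w_{\varphi,\delta}(\mathbf y)\,d\mathbf y=\delta^{-2d-2}M\Big(\frac{\tau_-}\delta\Big)M\Big(\frac{\tau_+}\delta\Big)\frac{\varphi(\rho)}{G(\rho,\eta)}\,d\tau_-d\tau_+d\rho\,d\eta .$$
It satisfies
$$\|w_{\varphi,\delta}\|_2\le C\delta^{-2d-1}\|\varphi\|_2.\tag{6}$$

**Lemma 2.** *The difference $R(w_{\varphi,\delta})-\beta^2\int\varphi\Phi$*

1. *tends to $0$ with $\delta$, for every measurable $\Phi$;*
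2. *is $O(\delta^\alpha\|\varphi\|_1)$ on $\mathcal P(\alpha,L,0)$;*
3. *is $O(\delta^q\|\varphi\|_{C^q})$ on $\mathcal P(\alpha,L,h)$ when $h>0$.*

*Proof.* By (3), for $\tau_\pm\ge0$,
$$Z(U)=\sum_{j,k\ge0}\frac{\beta^{j+k}}{j!\,k!}\tau_-^{dj}\tau_+^{dk}F_{jk}(\mathbf y).$$
Here $F_{jk}$ is an integral over $\Delta^j\times\Delta^k$. Its integrand is the product of the Jacobians of $\Psi_\pm$ and of the values of $\Phi$ at the mutual distances of the points $\Psi_\pm(\tau_\pm v)$.

A term with $j=0$ or $k=0$ is independent of one of $\tau_\pm$. It contributes nothing to $R(w_{\varphi,\delta})$, because $\int M=0$. Thus
$$R(w_{\varphi,\delta})=\iint M(u)u^d\,M(u')u'^d\,H(\delta u,\delta u')\,du\,du',$$
where $H=\sum_{j,k\ge1}H_{jk}$ and
$$H_{jk}(\tau_-,\tau_+)=\frac{\beta^{j+k}}{j!\,k!}\tau_-^{d(j-1)}\tau_+^{d(k-1)}\iint\frac{\varphi F_{jk}}G\,d\rho\,d\eta .$$
We have $H(0,0)=\beta^2\int\varphi\Phi$. The kernel $M(u)u^d$ has integral one and vanishing moments of orders $1,\dots,q$. So the difference is $O(\delta^m\|H\|_{C^m})$ whenever $H\in C^m$ with $m\le q$.

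In $H_{11}$, change variable from $\rho$ to $s=|\Psi_+(\tau_+v')-\Psi_-(\tau_-v)|$. This change is the identity at $\tau_\pm=0$, and a smooth diffeomorphism for small $\tau_\pm$. Afterwards the factor $\Phi(s)$ no longer depends on $\tau_\pm$. Hence $\|H_{11}\|_{C^q}\le C\|\varphi\|_{C^q}$ for every measurable $\Phi$. The other terms sum to $O(\delta^d\|\varphi\|_1)$, which proves 1. They vanish when $h>0$, since each hole then holds at most one point. This proves 3.

For 2, the distance between two points of one hole has the form $\tau_\pm|Q(v-v')|$. The matrix $Q$ is an average of $D\Psi_\pm$, so it is invertible and smooth in $\mathbf y$. All distances occurring in $F_{jk}$ therefore have bounded derivatives of every order in $\tau_\pm\ge0$, uniformly in the integration variables. Since $0\le\Phi\le1$, Leibniz's rule gives $\|F_{jk}\|_{C^\alpha}\le C^{j+k}$. Summing gives $\|H\|_{C^\alpha}\le C\|\varphi\|_1$. ∎

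Now suppose that the two laws in Theorem 1 are not singular, and take $L$ with $\beta,\beta'\in[1/L,L]$. Along a subsequence, the convergences in Proposition 1 hold almost surely under both laws. Hence $\beta=\beta'$, and $R(w)$ has the same value in both models for every $w$. By Lemma 2, $\int\varphi\Phi=\int\varphi\Phi'$ for all smooth $\varphi$ supported near $r$. Since $r\in(0,1)$ is arbitrary, $\Phi=\Phi'$ almost everywhere. ∎

### 5.4 Proof of Theorem 2

Let $K$ be smooth and compactly supported, with integral one and vanishing moments of orders $1,\dots,q$. Put $K_b=b^{-1}K((\cdot-r)/b)$. Then $\int K_b\Phi=\Phi(r)+O(b^\alpha)$.

**The case $h=0$.** Take $w=w_{K_b,b}$. By Lemma 2 and (6), the right side of (5) is $O(b^{2\alpha}+n^{-1}b^{-4d-3})$. Choose $b=n^{-1/(2\alpha+4d+3)}$.

**The case $h>0$.** Now, exactly,
$$Z(U)=1+\beta|U|+\beta^2\int_{A_-}\int_{A_+}\Phi(|x_+-x_-|)\,dx_+dx_- .\tag{7}$$
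We keep the holes of fixed size, and let the weight oscillate in the gap $t(\mathbf y)=|y_+-y_-|-2$ between the two end balls.

Let $\chi(\mathbf y)=\chi_-(y_-)\chi_+(y_+)\prod_i\chi_i(z_i)$ be a product of smooth non-negative bumps, positive at $\mathbf y^0$. Take its support in $\mathcal O$, and so small that all distances between the two holes lie in $I$. Define an operator $T$ by requiring, for all test functions $\phi$,
$$\int\phi(s)\,Tf(s)\,ds=\int\chi(\mathbf y)f(t(\mathbf y))\int_{A_-}\int_{A_+}\phi(|x_+-x_-|)\,dx_+dx_-\,d\mathbf y .$$
Then $Tf$ is always supported in $I$.

**Lemma 3.** *If the support of $\chi$ is small enough, there are smooth $f_b$ such that $\|f_b\|_2\le Cb^{-d-3/2}$ and $\varphi_b=Tf_b-K_b$ is bounded in $C^q$ as $b\to0$.*

*Proof.* Integrate out the $z_i$. What remains is the integral of $\phi(|x_+-x_-|)f(t)\Theta$ over $\{|x_\pm-y_\pm|\ge1\}$, where
$$\Theta=\chi_-(y_-)\chi_+(y_+)\chi_0(x_-,x_+)\prod_{i=1}^d\int\chi_i(z)\mathbf 1\{|z-x_-|\ge1,\ |z-x_+|\ge1\}\,dz .$$
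Here $\chi_0$ is a smooth cutoff near $(p_-,p_+)$, equal to $1$ on all the sets $A_-\times A_+$ that occur. The map $z\mapsto(|z-x_-|,|z-x_+|)$ is a submersion near $z_i^0$, so $\Theta$ is smooth. It is non-negative, and positive at $x_\pm=p_\pm$, $y_\pm=y^0_\pm$.

Fix $y_\pm$. Write $x_\pm=y_\pm+l_\pm\omega_\pm$ with $l_\pm\ge1$ and $|\omega_\pm|=1$, and put $s=|x_+-x_-|$. On the support of $\Theta$, both derivatives $\partial s/\partial l_\pm$ are close to $-1$. At $l_\pm=1$, the only nearby critical point of $s$ in $(\omega_-,\omega_+)$ is the closest pair of points of the two spheres. It is a non-degenerate minimum with value $t$, since in transverse coordinates $v_\pm$,
$$s=t+\tfrac12|v_-|^2+\tfrac12|v_+|^2+\tfrac1{2t}|v_+-v_-|^2+O(|v|^3).$$

Take $\phi(s)=e^{-i\xi s}$. Integrate by parts repeatedly in $l_-$ and $l_+$. Then apply the stationary phase expansion with parameters [7, §7.7] in the $2(d-1)$ angular variables. The integral over $x_\pm$ equals $e^{-i\xi t}$ times a classical symbol of order $-2-(d-1)$. Its leading term is $(i\xi)^{-d-1}$ times a positive multiple of the value of $\Theta$ at the minimum. Integrating over $y_\pm$ at fixed $t$ gives
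$$\widehat{Tf}(\xi)=\int e^{-i\xi t}\sigma(t,\xi)f(t)\,dt ,$$
where $\sigma$ is a classical symbol with leading term $\sigma_0(t)(i\xi)^{-d-1}$ and $\sigma_0(r)>0$.

So $T$ is a pseudodifferential operator of order $-(d+1)$, elliptic near $r$. By the parametrix theorem [7, §18.1], there are a properly supported operator $Q$ of order $d+1$ and an operator $S$ with smooth kernel such that $TQ\varphi=\varphi+S\varphi$ for all $\varphi$ supported near $r$. For such $\varphi$ we also have $\|Q\varphi\|_2\le C\|\varphi\|_{H^{d+1}}$. Take $f_b=\operatorname{Re}QK_b$. The lemma follows from $\|K_b\|_{H^{d+1}}\le Cb^{-d-3/2}$ and $\|K_b\|_1\le C$. ∎

Fix a bounded weight $w_1$ supported in $\{\tau_-<0\}$, with $\int w_1=0$ and $\int w_1|U|=1$. By (7), $R(w_1)=\beta$. Put $\tilde w=\chi f_b(t)$ and
$$w=\tilde w-\Big(\int\tilde w\Big)w_0-\Big(\int\tilde w|U|\Big)w_1-w_{\varphi_b,\sqrt b}\,.$$
By (7), the first three terms contribute $\beta^2\int\Phi\,Tf_b$ to $R(w)$. By part 3 of Lemma 2, the last contributes $-\beta^2\int\varphi_b\Phi+O(b^{q/2})$. Hence
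$$R(w)=\beta^2\int K_b\Phi+O(b^{q/2})=\beta^2\Phi(r)+O(b^\alpha).$$
Lemma 3 and (6) give $\|w\|_2^2\le Cb^{-2d-3}$. It remains to take $b=n^{-1/(2\alpha+2d+3)}$ in (5). ∎

## 6 Optimality in the plane

### 6.1 The minimax rate

**Theorem 3.** *Let $d=2$, $0\le h<r<1$ and $\alpha\ge3/2$, and let $L$ be large enough. For all large $n$, every estimator $\widetilde\Phi_n$ based on $\mathbf Y\cap W_n$ satisfies*
$$\sup_{\mathcal P(\alpha,L,h)}\mathbb E\big(\widetilde\Phi_n-\Phi(r)\big)^2\ge c\,n^{-2\alpha/(2\alpha+7)} .$$
*This remains true if the supremum is restricted to stationary processes. For $h>0$, the minimax mean squared error is therefore of exact order $n^{-2\alpha/(2\alpha+7)}$.*

**Remark.** For $h=0$ in the plane, our bounds leave a gap between the denominators $2\alpha+7$ and $2\alpha+11$. We do not claim optimality for $d\ge3$. Cages are rare, so the constants in Theorem 2 are large, and we make no claim about small samples.

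### 6.2 Proof of Theorem 3

The proof rests on the following estimate. Fix $\psi\in C_c^\infty(-1,1)$ with $\psi'''(0)=1$. For a tuple $\mathbf u$, let $\Omega=\mathbb R^2\setminus B(\mathbf u)$ and
$$I_b(\mathbf u)=\sup_f\Big|\int_\Omega\int_\Omega\psi'''\Big(\frac{|x-x'|-r}b\Big)f(x,x')\,dx\,dx'\Big| .$$
The supremum is over functions with $\|f\|_{C^3}\le1$ that vanish for $x\notin B(o)$.

**Lemma 4.** *For each $k\ge0$, the integral of $I_b(\mathbf u)^2$ over separated $k$-tuples in $B(o,3)$ is $O(b^7)$.*

*Proof.* Write $s=|x-x'|$, $\omega=(x-x')/s$ and $\psi_j=\psi^{(j)}((s-r)/b)$. Then
$$\psi_{j+1}=b\,\omega\cdot\nabla_x\psi_j=-b\,\omega\cdot\nabla_{x'}\psi_j .$$
Integrate by parts once in $x$ and once in $x'$. In each term that still contains an area integral, integrate by parts a third time in that variable. These terms are bounded by $Cb^3$ times the measure of $\{|s-r|\le b\}$ in a bounded part of $\Omega^2$, $\Omega\times\partial\Omega$ or $(\partial\Omega)^2$. That measure is $O(b)$: this is immediate in the first two cases, and follows in the third from the bounded density established below. So these terms are $O(b^4)$.

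The boundary $\partial\Omega$ consists of boundedly many maximal circular arcs. The remaining term is a sum, over pairs of arcs $J,J'$, of integrals $b^2\int_J\int_{J'}\psi_1f_1$ with $f_1$ bounded in $C^1$. Let $H$ be the density of the image under $s$ of the measure $f_1\,dx\,dx'$ on $J\times J'$. Since $\int\psi'=0$, such an integral is $O(b^3\operatorname{osc}H)$, where the oscillation is taken over $[r-b,r+b]$. It suffices to show that $H$ is bounded near $r$, and that $\operatorname{osc}H$ has a bound independent of $f$ whose square has integral $O(b)$ in $\mathbf u$.

*Critical points.* Let $y,y'$ be the centres of the two arcs. Either $y=y'$ or $|y-y'|>1$. At a critical point of $s$ on the product of the circles, the points $x,x',y,y'$ are collinear. If $s$ is near $r\in(0,1)$, this forces $|y-y'|=2\pm s$. With the minus sign, $|x-y'|=1-s$, so $x$ is a fixed distance away from $\Omega$. Thus the only relevant critical point is the non-degenerate minimum of $s$, when its value $t=|y-y'|-2$ is near $r$. We separate a small fixed neighbourhood of it by a smooth partition of unity. All constants are uniform by compactness.

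*Away from the minimum.* Locally one partial derivative of $s$, say the one in $x'$, is bounded away from zero. With $(x,s)$ as coordinates, the contribution to $H$ is
$$\int\mathbf 1_J(x)\,\mathbf 1_{J'}(x'(x,s))\,\tilde f(x,s)\,dx ,$$
where $\tilde f$ is bounded and Lipschitz. This is bounded. As $s$ runs over $[r-b,r+b]$, the indicator changes only for those $x$ with $\big||x-e|-r\big|\le b$, where $e$ is an endpoint of $J'$. For a suitable angle $\vartheta$ along the first circle,
$$|x-e|^2=1+|e-y|^2-2|e-y|\cos\vartheta .$$
If such $x$ exist, then $|e-y|\ge1-r-b$. They therefore have total length $O(\sqrt b)$, and the oscillation is $O(\sqrt b)$.

*Near the minimum.* The Morse lemma gives coordinates $v\in\mathbb R^2$ with $s=t+|v|^2$. The contribution to $H$ vanishes for $s<t$. For $s>t$ it equals
$$\frac12\int_0^{2\pi}(\tilde f\,\mathbf 1_{J\times J'})\big(\sqrt{s-t}\,e^{i\phi}\big)\,d\phi ,$$
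which is bounded. Put $\ell=r-t$. The tuples with $|\ell|\le2b$ have measure $O(b)$, and those with $\ell<-2b$ contribute nothing.

Let $\ell>2b$. The radius $\sqrt{s-t}$ varies by $O(b/\sqrt\ell)=O(\sqrt b)$, which bounds the oscillation due to $\tilde f$. The indicator can change only if an endpoint of $J$ or $J'$ lies within $C\sqrt\ell$ of the minimizing pair. That endpoint lies on a third circle. For given $y,y'$, this restricts the other centres to a set of measure $O(\sqrt\ell)$.

On the circle $|v|=\sqrt\ell$, the angular position of $x$, or of $x'$, has the form
$$\sqrt\ell\,\big(A\cos(\phi-\phi_0)+O(\sqrt\ell)\big),$$
with $A\ge c$ and the error controlled in $C^2$. It is within $Cb/\sqrt\ell$ of a given endpoint only on a set of $\phi$ of measure $O(\sqrt{b/\ell})$. The indicator therefore contributes at most
$$C\int_{2b}^1\frac b\ell\,\sqrt\ell\,d\ell=O(b)$$
to the integral of the squared oscillation. ∎

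**Two hypotheses.** Take $\beta=1/4$. Fix a smooth $\Phi_0$ with values in $[0,1]$ that equals $0$ on $[0,(h+r)/2]$, equals $1/2$ near $r$, and equals $1$ on $[(1+r)/2,\infty)$. For a small constant $c_0>0$ and $0\le\theta\le1$, put
$$b=n^{-1/(2\alpha+7)},\qquad\varepsilon=c_0b^\alpha,\qquad g=\varepsilon\,\psi'''\Big(\frac{\cdot-r}b\Big),\qquad\Phi_\theta=\Phi_0+\theta g .$$
For large $L$, the corresponding stationary processes belong to $\mathcal P(\alpha,L,h)$. Also $\Phi_1(r)-\Phi_0(r)=\varepsilon$. By the two-point argument, it suffices to show that the laws of $\mathbf Y\cap W_n$ at $\theta=0$ and $\theta=1$ are within total variation distance $1/2$.

We use disagreement percolation ([6, Theorem 3.2]; see also [9]). Two versions of the process in a bounded region, with different boundary conditions, can be coupled with a Poisson process of intensity $\beta$ that contains both. In this coupling, every point of disagreement is joined to the exterior by a chain of Poisson points with steps at most $1$. Counting chains shows that the two laws on a subset $A$, at distance $\ell$ from the exterior, differ in total variation by at most
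$$C|A|(\pi/4)^\ell.\tag{8}$$
At a cost $o(1)$, we may therefore replace $\mathbf X$ by the Gibbs process on the flat torus of side $\lceil4\sqrt n\rceil$.

**Differentiating the law of $\mathbf Y$.** Let $|F|\le1$ and $\bar F=F-\mathbb E_\theta F(\mathbf Y)$. The derivative of $\mathbb E_\theta F(\mathbf Y)$ is the covariance of $F(\mathbf Y)$ with the sum of $g/\Phi_\theta$ over all pairs of $\mathbf X$. Adding two points $x,x'$ with $|x-x'|<1$ turns $\mathbf Y$ into $\mathbf Y\setminus D$, where $D=B(x)\cup B(x')$. The GNZ formula thus gives
$$\frac d{d\theta}\mathbb E_\theta F(\mathbf Y)=\frac12\iint g(|x-x'|)\,\mathbb E_\theta\big[\lambda_\theta(x,\mathbf X)\lambda_\theta(x',\mathbf X)\bar F(\mathbf Y\setminus D)\big]\,dx\,dx' .$$

Apply the GNZ formula again, this time to the points $\mathbf z=\mathbf Y\cap D$. Removing isolated points does not change which other points are isolated. The derivative therefore equals $\mathbb E_\theta[\bar F(\mathbf Y)\zeta]$, where
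$$\zeta=\frac12\sum_{m\ge0}\frac{\beta^m}{m!}\int^*\!\!\iint g(|x-x'|)\,\lambda_\theta(x,\mathbf X\cup\mathbf z)\lambda_\theta(x',\mathbf X\cup\mathbf z)\,\mathbf 1\{\mathbf z\subset D,\ \mathbf Y\cap D=\emptyset\}\,dx\,dx'\,d\mathbf z .$$
The starred integral runs over separated $m$-tuples at distance more than $1$ from $\mathbf X$. Only boundedly many $m$ contribute. Consequently
$$\Big|\frac d{d\theta}\mathbb E_\theta F(\mathbf Y)\Big|\le(\operatorname{Var}_\theta\zeta)^{1/2}.\tag{9}$$

**The variance of $\zeta$.** Insert a smooth partition of unity in $x$, made of integer translates of a function supported in $B(o)$. This gives $\zeta=\sum_i\zeta_i$ with $O(n)$ identically distributed terms, where $\zeta_i$ depends only on $\mathbf X\cap B(i,4)$.

Ibragimov's inequality [8] bounds a covariance by $2\sqrt\phi$ times the product of the $L^2$ norms, where $\phi$ is the uniform mixing coefficient. By (8), this coefficient decays exponentially in the distance between $i$ and $j$. Hence $\operatorname{Var}_\theta\zeta\le Cn\,\mathbb E_\theta\zeta_o^2$.

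All the $\Phi_\theta$ share a hard core, so $B(o,4)$ contains boundedly many points. The difference $\lambda_\theta-\lambda_0$ is then $O(\varepsilon)$, and is supported on boundedly many annuli of width $2b$. Replacing $\lambda_\theta$ by $\lambda_0$ thus changes $\zeta_o$ by $O(\varepsilon^2b^2)$. Moreover $\lambda_0(\cdot,\mathbf X\cup\mathbf z)$ is bounded in $C^3$.

Now expand
$$\mathbf 1\{\mathbf z\subset D\}=\sum_{\mathbf z'\subset\mathbf z}(-1)^{\#\mathbf z'}\mathbf 1\{\mathbf z'\cap D=\emptyset\}.$$
The condition $\mathbf u\cap D=\emptyset$ means that $x,x'\notin B(\mathbf u)$. Each resulting integral in $(x,x')$ is therefore at most $C\varepsilon I_b(\mathbf u)$, with the separated set $\mathbf u=\mathbf z'\cup(\mathbf Y\cap B(o,3))$. The product densities of $\mathbf Y$ are bounded, by (1). The Cauchy–Schwarz inequality and Lemma 4 give
$$\operatorname{Var}_\theta\zeta\le Cn\big(\varepsilon^2b^7+\varepsilon^4b^4\big)\le Cc_0^2 ,$$
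where the last step uses $\alpha\ge3/2$.

Integrating (9) over $\theta$ bounds the total variation distance by $Cc_0+o(1)$. This is below $1/2$ for small $c_0$ and large $n$. ∎
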